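# Lipschitz Adaptivity in Every Norm and the Price of Adversarial Data in Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lipschitz adaptive methods for online convex optimization need no bound on the size of the gradients, but the user must still choose the norm in which size is measured. In dimension $d$, a poor choice can cost a factor $\sqrt d$ in regret. The same factor is the standard limit on how much harder adversarial data can be than i.i.d. data. We show that both prices are polynomially smaller on every convex domain. When the norm is known, the adversarial minimax regret is at most a constant times the geometric mean of the i.i.d. minimax regret and the generic $\sqrt{dT}$ rate, and this relation is tight. The largest possible gap between the two settings is therefore $d^{1/4}$, up to a factor $(\ln d)^{1/4}$. When the norm is unknown, we construct one algorithm, whose only input is the domain, that comes within a factor $O((d\ln d)^{3/10})$ of the i.i.d. rate for all norms at once, on adversarial data. Its analysis rests on a new martingale inequality, which we prove by lifting the gradients to multiplication operators on polynomials.

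## 1 Introduction

In *online convex optimization* (OCO), a learner picks points $\hat u_1,\dots,\hat u_T$ from a convex domain $\mathcal U\subset\mathbb R^d$, and sees the convex loss $\ell_t$ only after committing to $\hat u_t$ (Zinkevich, 2003). Its *regret* is the amount by which its total loss exceeds that of the best fixed point. Regret bounds usually rest on a Lipschitz assumption: the gradients $g_t=\nabla\ell_t(\hat u_t)$ lie in a set $\mathcal G=\{g:\|g\|_*\le G\}$.

This assumption has two ingredients, the number $G$ and the norm $\|\cdot\|_*$. The number can be learned at constant-factor cost. Orabona and Pál (2018) show this for follow-the-regularized-leader, and Mhammedi, Koolen and van Erven (2019) show it for the second-order methods MetaGrad and Squint. The norm, however, remains built into the algorithm. This is the more consequential choice, since it determines the regularizer and the dependence of the regret on $d$.

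There are two natural benchmarks for a gradient set $\mathcal G$. One is the minimax regret $\mathrm{Adv}_T(\mathcal G)$ against arbitrary gradients from $\mathcal G$. The other is the minimax expected regret $\mathrm{Sto}_T(\mathcal G)$ against i.i.d. linear losses from $\mathcal G$. If $L$ is the largest range over $\mathcal U$ of a linear loss from $\mathcal G$, then
$$
cL\sqrt T\;\le\;\mathrm{Sto}_T(\mathcal G)\;\le\;\mathrm{Adv}_T(\mathcal G)\;\le\;CL\sqrt{dT}. \tag{1}
$$
Adaptive gradient descent attains the right-hand side without knowing $\mathcal G$, in the coordinates given by the John ellipsoid of $\mathcal U-\mathcal U$. So adversarial data and ignorance of the norm together cost at most a factor $\sqrt d$. We are not aware of a better bound in the literature, for either cost alone, that holds on all domains.

**Main Contributions.** We first determine the price of adversarial data. For every domain, gradient set and horizon,
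$$
\mathrm{Adv}_T\;\le\;C\min\Big\{LT,\ \sqrt{\mathrm{Sto}_T\cdot L\sqrt{dT}}\Big\}\;\le\;C'd^{1/4}\,\mathrm{Sto}_T \tag{2}
$$
(Theorem 3). The first inequality is tight up to constants for stochastic rates ranging from $L\sqrt{T\ln d}$ to $L\sqrt{dT}$. This is so even in the standard setting where $\mathcal U$ and $\mathcal G$ are the unit balls of a norm and its dual (Theorem 5).

We then remove the need to know the norm. For every domain there is a single algorithm with regret
$$
R_T\;\le\;C(d\ln d)^{3/10}\,\mathrm{Sto}_T(\mathcal G)\quad\text{for all $T$ and all $\mathcal G$ containing $g_1,\dots,g_T$} \tag{3}
$$
(Theorem 9). In particular, it comes within this factor of the worst-case guarantee of mirror descent with the best norm, Lipschitz constant and regularizer in hindsight.

No algorithm achieves a factor below $c(d/\ln d)^{1/4}$ in (3), even with $\mathrm{Adv}_T$ in place of $\mathrm{Sto}_T$ (Theorem 10). We do not close the gap between the exponents $1/4$ and $3/10$ for an unknown norm. Our results concern achievable regret, and the algorithms are not computationally efficient.

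**Related Work.** AdaGrad competes with the best preconditioner from a given class when the domain suits that class (Duchi et al., 2011; McMahan and Streeter, 2010). Jiang et al. (2026) pursue this for matrix domains. In a protocol where features are revealed before each prediction, Foster et al. (2017) bound the regret by the empirical Rademacher complexity times the UMD constant of the underlying norm. That constant is polylogarithmic in $d$ for many classical norms, but it can be polynomial (Qiu, 2012), and the generic estimate is again $\sqrt d$.

Adversarial regret is governed by martingale type and sequential Rademacher complexity (Srebro et al., 2011; Rakhlin et al., 2015), and near-optimal regularizers for a known norm can be computed in exponential time (Gatmiry et al., 2024). Stochastic regret is governed by Rademacher type. The two notions of type differ in infinite dimensions (James, 1978; Pisier and Xu, 1987), and (2) is a sharp finite-dimensional comparison between them. Our lower bound compresses a binary tree by a random map. A similar compression bounds the approximate rank of threshold matrices (Alon et al., 2013).

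The proof of (3) draws on several earlier ideas. The use of dimension counts for homogeneous polynomials follows Alon (2003), Barvinok (2003), and Latała and Nayar (2020). Matrix weights on polynomial features were used for online inverse optimization by Sakaue (2026). Our operator inequality is a matrix variant of the prod bound (Cesa-Bianchi et al., 2007), obtained with the method of Tropp (2011).

**Outline.** Section 2 treats a known norm and proves (2) and its tightness. Section 3 gives the algorithm for an unknown norm. Section 4 develops the martingale inequality behind it, and Section 5 concludes. Proofs are in the appendices.

**Problem Setting and Notation.** Let $d\ge3$, and let $\mathcal U\subset\mathbb R^d$ be compact and convex with nonempty interior. By convexity of the losses, it suffices to control the linearized regret
$$R_T=\max_{u\in\mathcal U}\sum_{t=1}^T\langle\hat u_t-u,g_t\rangle .$$
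The range of a linear loss defines a norm, $\|g\|_{\mathcal U}=\max_{u,v\in\mathcal U}\langle u-v,g\rangle$. A *gradient set* is a compact convex set $\mathcal G=-\mathcal G\neq\{0\}$, and $L=\max_{g\in\mathcal G}\|g\|_{\mathcal U}$. We define
$$
\mathrm{Adv}_T(\mathcal G)=\inf_{\text{alg}}\ \sup_{g_1,\dots,g_T\in\mathcal G}R_T,\qquad
\mathrm{Sto}_T(\mathcal G)=\inf_{\text{alg}}\ \sup_{P\text{ on }\mathcal G}\ \mathbb E_{g_t\overset{\text{iid}}{\sim}P}\,R_T .
$$
Randomization does not help, since a random prediction can be replaced by its mean.

The symbols $\sigma_t$ denote independent random signs and $\gamma_t$ independent standard Gaussians. We write $\mathbb E_\gamma$ for expectation over the Gaussians only, and $\mathbb E_{t-1}$ for expectation given the first $t-1$ rounds. The absolute constants $c,C>0$ may change from line to line.

## 2 The Price of Adversarial Data for a Known Norm

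In this section the learner knows $\mathcal G$ and $T$. The proofs are in Appendix A.

### 2.1 The Stochastic Rate

The stochastic rate is described by the worst-case Rademacher complexity
$$\mathrm{Rad}_T=\max_{g_1,\dots,g_T\in\mathcal G}\mathbb E\Big\|\sum_{t=1}^T\sigma_tg_t\Big\|_{\mathcal U}.$$
We collect some standard facts about it.

**Lemma 1.** *For every gradient set and every $T$:*

*(a) $\mathrm{Rad}_T\ge L\sqrt{T/2}$, and $\mathrm{Rad}_n\le2\sqrt{n/T}\,\mathrm{Rad}_T$ for all $n\le T$;*

*(b) $\mathbb E\|\sum_{t=1}^T\gamma_tg_t\|_{\mathcal U}\le4\,\mathrm{Rad}_T$ for all $g_1,\dots,g_T\in\mathcal G$;*

*(c) $\mathrm{Rad}_T/(2e)\le\mathrm{Sto}_T\le C\,\mathrm{Rad}_T$.*

### 2.2 Hedging over Copies of Gradient Descent

By the theorem of Kiefer and Wolfowitz (1960), some finitely supported distribution on $\mathcal G$ has a second moment matrix $\Sigma=\mathbb E\,gg^\top$ with
$$g^\top\Sigma^{-1}g\le d\quad\text{for all }g\in\mathcal G, \tag{4}$$
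where the inverse is taken on the span of $\mathcal G$. Write $\|u\|_\Sigma^2=u^\top\Sigma u$. A small stochastic rate forces $\mathcal U$ to have a small cover in this geometry.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for all $\delta\ge C_1\mathrm{Rad}_T/T$, the domain is covered by $N$ cells $\{u\in\mathcal U:\|u-u_i\|_\Sigma\le\delta\}$ with centers $u_i\in\mathcal U$ and $\ln N\le C\,\mathrm{Rad}_T^2/(T\delta^2)$.*

The algorithm runs one copy of gradient descent on each cell and combines the copies with Hedge. Gradient descent pays for the dimension, but only at scale $\delta$, and Hedge pays for the number of cells. Balancing the two gives the following result.

**Theorem 3.** *For every domain, gradient set and horizon, both inequalities in (2) hold.*

### 2.3 A Matching Lower Bound

Fix $\tau$ with $\sqrt{\ln d}\le\tau\le\sqrt d$, and set $m=\lceil\sqrt d/\tau\rceil$ and $k=\lfloor d/m\rfloor$. Then
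$$\tau\sqrt d/4\le k\le\tau\sqrt d,\qquad k/m\le\tau^2 . \tag{5}$$
Reserve $k$ disjoint blocks of $m$ coordinates. For a path $\epsilon\in\{\pm1\}^k$ and $1\le t\le k$, call the string $\epsilon_{<t}$ a *node* of level $t$. To each node of level $t$ we assign a unit vector $\varphi(\epsilon_{<t})$, with entries $\pm1/\sqrt m$ on block $t$ and zeros elsewhere. Define
$$
u(\epsilon)=\sum_{t=1}^k\epsilon_t\varphi(\epsilon_{<t}),\qquad
\mathcal U=\operatorname{conv}\Big(\{u:\|u\|_2\le1\}\cup\{\pm u(\epsilon):\epsilon\in\{\pm1\}^k\}\Big).
$$
The support function of $\mathcal U$ is the norm $h(x)=\max\{\|x\|_2,\max_\epsilon|\langle u(\epsilon),x\rangle|\}$. We take $\mathcal G=\{g:h(g)\le1\}$, so that $L=2$.

An adversary can walk down the tree and make the learner guess each sign. An i.i.d. source cannot do this. The next lemma shows that, for any fixed ordered basis, only polynomially many parts of the tree are visible above a small noise level.

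**Lemma 4.** *The vectors $\varphi$ can be chosen so that the following holds, with an absolute constant $C_0$. Take any ordered orthonormal basis, and let $\Pi_j$ project onto its first $j$ vectors. Then there is a set $\mathcal P\subset\mathcal U$ of at most $2d^3$ points such that every $u(\epsilon)$ equals $p(\epsilon)+z(\epsilon)$, with $p(\epsilon)\in\mathcal P$ and*
$$\|\Pi_jz(\epsilon)\|_2^2\le C_0(j+k)/m\quad\text{for all }j\le d. \tag{6}$$

**Theorem 5.** *For this choice of $\mathcal U$ and $\mathcal G$, and every $T$,*
$$\mathrm{Sto}_T\le C\tau\sqrt T,\qquad \mathrm{Adv}_T\ge\tfrac14\min\Big\{T,\sqrt{\tau T\sqrt d}\Big\}.$$
*In particular, $\mathrm{Adv}_T\ge c(d/\ln d)^{1/4}\,\mathrm{Sto}_T$ when $\tau=\sqrt{\ln d}$ and $T\ge\sqrt{d\ln d}$.*

**Remark 6 (Normed Spaces).** Let a norm on $\mathbb R^d$ have type 2 constant $\tau$ and unit ball $\mathcal G$. Using Sudakov's inequality in place of Lemma 2 gives $\|x\|\le\max_{i\le N}|\langle u_i,x\rangle|+\delta\|x\|_{\Sigma^{-1}}$, with $u_i$ in the dual ball and $\ln N\le C\tau^2/\delta^2$. The space $\ell_\infty^N$ has martingale type 2 constant $O(\sqrt{\ln 2N})$. By (4), the martingale type 2 constant of the norm is therefore $O(\tau^{1/2}d^{1/4})$. The proof of Theorem 5 shows that this order is attained for every $\tau\ge C\sqrt{\ln d}$ up to $\sqrt d$.

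## 3 An Adaptive Method for Every Norm

From now on the learner is given only $\mathcal U$. We first build an algorithm that needs a horizon and one scalar bound, and then remove both by restarts. The proofs are in Appendix B.

### 3.1 A Base Algorithm with a Known Scale

Call a sequence of at most $T$ gradients *$(T,\beta)$-tame* if
$$\max_t\|g_t\|_{\mathcal U}\le\beta/\sqrt T\qquad\text{and}\qquad\mathbb E\Big\|\sum_t\gamma_tg_t\Big\|_{\mathcal U}\le\beta .$$
This condition does not mention $\mathcal G$, so the learner can monitor it. By Jensen's inequality it passes to subsequences. By Lemma 1, every sequence of at most $T$ gradients from $\mathcal G$ is tame with $\beta=4\,\mathrm{Rad}_T(\mathcal G)$.

Minimax duality (Abernethy et al., 2009) turns learning on tame sequences into a question about martingales.

**Lemma 7.** *Let $\mathcal S\subset(\mathbb R^d)^T$ be bounded and nonempty. There is an algorithm whose regret on every sequence in $\mathcal S$ is at most*
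$$\sup\ \mathbb E\Big\|\sum_{t=1}^T(g_t-\mathbb E_{t-1}g_t)\Big\|_{\mathcal U},$$
*where the supremum is over finitely supported distributions on $\mathcal S$.*

The argument of Section 2 does not bound this supremum. Each realization may lie in a different gradient set, and the union of these sets may have a much larger stochastic rate than any one of them. The following inequality needs a hypothesis on individual realizations only.

**Theorem 8.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $g_1,\dots,g_T$ be a random sequence with finite support. Suppose that every realization satisfies $\max_t\|g_t\|\le1/\sqrt T$ and $\mathbb E_\gamma\|\sum_t\gamma_tg_t\|\le1$. Then*
$$\mathbb E\Big\|\sum_{t=1}^T(g_t-\mathbb E_{t-1}g_t)\Big\|\;\le\;\Gamma_d:=C(d\ln d)^{3/10}.$$

Let $\mathrm{Base}(T,\beta)$ be the algorithm of Lemma 7 for the set of $(T,\beta)$-tame sequences of length $T$. By Theorem 8, its regret on these sequences is at most $\Gamma_d\beta$. Padding with zeros extends the guarantee to shorter tame sequences.

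### 3.2 Removing the Scale and the Horizon

Like Mhammedi et al. (2019), we restart when the observed scale outgrows the current guess. Our bound is linear in $\beta$, so plain doubling suffices.

> **Algorithm 1** (input: the domain $\mathcal U$)
>
> For $H=1,2,4,\dots$, play a block of $H$ rounds as follows.
> 1. Set $\beta=0$ and start $\mathrm{Base}(H,\beta)$.
> 2. In each round $t$, follow the running copy of $\mathrm{Base}$. After observing $g_t$, find the least $\beta_t$ for which the gradients seen in this block are $(H,\beta_t)$-tame.
> 3. If $\beta_t>\beta$, set $\beta=2\beta_t$ and start a new copy of $\mathrm{Base}(H,\beta)$.

**Theorem 9.** *For every domain, Algorithm 1 guarantees*
$$R_T\le C(d\ln d)^{3/10}\,\mathrm{Sto}_T(\mathcal G)\le C(d\ln d)^{3/10}\,\mathrm{Adv}_T(\mathcal G)$$
*for every $T$, every sequence $g_1,\dots,g_T$, and every gradient set $\mathcal G$ that contains it.*

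Unlike the Lipschitz constant, the norm cannot be learned at constant-factor cost.

**Theorem 10.** *Let $\mathcal U$ be the domain of Theorem 5 with $\tau=\sqrt{\ln d}$, and let $T\ge\sqrt{d\ln d}$. For every algorithm there are a gradient set $\mathcal G'$ and a sequence in $\mathcal G'$ on which $R_T\ge c(d/\ln d)^{1/4}\,\mathrm{Adv}_T(\mathcal G')$.*

## 4 A Martingale Inequality Through a Lift to Polynomials

The proof of Theorem 8 removes a few dominant directions from the gradients and subtracts a coarse approximation from the comparator. The next theorem handles what remains. The proofs for this section are in Appendix C.

**Theorem 11.** *Let $a_1,\dots,a_T\in\mathbb R^d$ be adapted to a filtration on a finite probability space, and put $M=\sum_t(a_t-\mathbb E_{t-1}a_t)$. Let $r$ be any random vector on the same space, with support $V$. Suppose that, for some $\delta,\lambda,w>0$, every realization satisfies*
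$$\|r\|_2\le\delta,\qquad\sum_ta_ta_t^\top\preceq\lambda I,\qquad\mathbb E_\gamma\max_{v\in V}\Big|\sum_t\gamma_t\langle v,a_t\rangle\Big|\le w. \tag{7}$$
*Then, for every integer $1\le n\le d/2$,*
$$\mathbb E|\langle r,M\rangle|\le C\Big(w\sqrt{\tfrac{d\ln d}{n}}+\delta\sqrt{n\lambda}\,\ln d\Big).$$

The vector $r$ may determine the whole sequence, so a union bound over $V$ is of no use. Instead, we test a matrix martingale against polynomials of degree at most $2n$. These form a space whose dimension has logarithm $O(n\ln d)$. The price is that we recover only a fraction $\sqrt{n/d}$ of $\langle r,M\rangle$.

### 4.1 A Norm on Polynomials

Set $s=\sqrt{n/d}$ and $\rho=2s\delta$. A *representation* of a complex polynomial $f$ on $\mathbb R^d$ is a finite family of maps $F_{i,l}:\mathbb R^d\to(\mathbb C^d)^{\otimes l}$, for $i,l\ge0$, where $F_{i,l}$ is a homogeneous polynomial map of degree $i$ and
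$$f(y)=\sum_{i,l}\big\langle F_{i,l}(y),(y/\rho)^{\otimes l}\big\rangle\quad\text{for all }y\in\mathbb R^d.$$
The pairing here is bilinear. Define
$$\|f\|_{\mathcal H}^2=\inf\ \sum_{i,l}\mathbb E\|F_{i,l}(r)\|_2^2,$$
with the infimum over all representations. This is a quotient of a Hilbertian seminorm, so it is Hilbertian. It depends on the law of $r$ but not on its realization.

The definition combines the $L_2$ norm under the law of $r$ with the Drury–Arveson norm of a ball of radius $\rho$ (Arveson, 1998). A linear factor can be absorbed into either part, which gives two bounds for multiplication.

**Lemma 12.** *We have $\|1\|_{\mathcal H}\le1$, and:*

*(a) for $\alpha\in\mathbb C$ and $x\in\mathbb C^d$, $\ \|(\alpha+\langle x,\cdot\rangle)f\|_{\mathcal H}\le(|\alpha|+\max_{v\in V}|\langle x,v\rangle|)\,\|f\|_{\mathcal H}$;*

*(b) for finitely many $x_j\in\mathbb R^d$, $\ \|\sum_j\langle x_j,\cdot\rangle f_j\|_{\mathcal H}^2\le\rho^2\|\sum_jx_jx_j^\top\|_{\rm op}\sum_j\|f_j\|_{\mathcal H}^2$;*

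*(c) there is a function $\kappa$ on $V$ with $\mathbb E\kappa(r)\le2e^{2n}$ such that $|f(sv)|^2\le\kappa(v)\|f\|_{\mathcal H}^2$ for all $f$ and all $v\in V$.*

Let $\mathcal H_0$ and $\mathcal H_1$ be the polynomials of degree at most $2n-1$ and $2n$, respectively, modulo those of seminorm zero. Each has dimension at most $(d+1)^{2n}$. By (a), multiplication by $\langle x,\cdot\rangle$ defines an operator $B(x):\mathcal H_0\to\mathcal H_1$, which is linear in $x$. Taking adjoints in (b) gives
$$\sum_j\|B(x_j)^*f\|_{\mathcal H}^2\le\rho^2\Big\|\sum_jx_jx_j^\top\Big\|_{\rm op}\|f\|_{\mathcal H}^2 . \tag{8}$$

### 4.2 A Second-order Bound and a Comparator with Small Variance

A second-order bound for a rectangular matrix martingale has two variance terms, one for the operators and one for their adjoints. Inequality (8) controls the second. The first is measured on the realized increments and on a test vector of our choice.

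**Lemma 13.** *For every $\eta>0$ there is a random variable $\Xi\ge0$ with $(\mathbb E\,\Xi^2)^{1/2}\le C(n/\eta+\eta\rho^2\lambda)\ln d$ such that, for every realization and all unit vectors $f_0\in\mathcal H_0$ and $f_1\in\mathcal H_1$,*
$$\operatorname{Re}\langle f_1,B(M)f_0\rangle_{\mathcal H}\le\Xi+8\eta\sum_t\|B(a_t)f_0\|_{\mathcal H}^2 .$$

It remains to choose $f_0$ and $f_1$. We take a power of $\langle M,\cdot\rangle$, which makes the left-hand side large. We multiply it by the $n$-th power of a random affine function built from the $a_t$, which makes the variance small.

**Lemma 14.** *Fix a realization with $\langle r,M\rangle\ne0$. There is a distribution over pairs of unit vectors $(f_0,f_1)$ under which*
$$\mathbb E\operatorname{Re}\langle f_1,B(M)f_0\rangle_{\mathcal H}\ge\frac{s\,|\langle r,M\rangle|}{20\,\kappa(r)^{1/(2n)}},\qquad
\mathbb E\sum_t\|B(a_t)f_0\|_{\mathcal H}^2\le\frac{200w^2}{n}+\rho^2\lambda .$$

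Theorem 11 follows by averaging Lemma 13 over this distribution and tuning $\eta$.

## 5 Conclusion

The worst-case price of adversarial data in dimension $d$ is $d^{1/4}$, up to a factor $(\ln d)^{1/4}$. A learner that also lacks the norm, the Lipschitz constant and the horizon pays a total factor of at most $O((d\ln d)^{3/10})$.

We conjecture that $1/4$ is the right exponent for an unknown norm as well. Theorem 11 already gives $d^{1/4}w$, up to logarithms, whenever $\delta\sqrt\lambda=O(w)$. The loss occurs in the reduction of Appendix B, which does not provide a Euclidean structure with this property. Two further questions are how much of the improvement over $\sqrt d$ is available in polynomial time, and whether it can be combined with the variance bounds of MetaGrad.

## Appendix A. Proofs of Section 2

We use Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_q|\ge\sqrt{q/2}$. We also use the following consequence of Jensen's inequality. If the law of $(Z_i)$ is invariant under changing the sign of any one coordinate, and $\mathbb E|Z_i|=\alpha$ for all $i$, then
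$$\mathbb E\Big\|\sum_iZ_ix_i\Big\|\ge\alpha\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\| \tag{9}$$
for every norm.

**Proof of Lemma 1.** (a) For the first bound, repeat a gradient of norm $L$ in every round. For the second, repeat each of $n$ given gradients $q=\lfloor T/n\rfloor\ge T/(2n)$ times and pad with zeros. Then (9) gives $\mathrm{Rad}_T\ge\sqrt{q/2}\,\mathrm{Rad}_n$.

(b) Write $\gamma_t=\sigma_t\int_0^\infty\mathbf 1\{|\gamma_t|>x\}\,dx$, and let $N_x$ count the $t$ with $|\gamma_t|>x$. Since $\mathbb EN_x\le Te^{-x^2/2}$, part (a) gives
$$\mathbb E\Big\|\sum_t\gamma_tg_t\Big\|_{\mathcal U}\le\int_0^\infty\mathbb E\,\mathrm{Rad}_{N_x}\,dx\le2\,\mathrm{Rad}_T\int_0^\infty e^{-x^2/4}dx\le4\,\mathrm{Rad}_T .$$

(c) Let $x_1,\dots,x_T$ attain $\mathrm{Rad}_T$. Draw each gradient as a uniformly chosen $x_i$ times a random sign. Any learner has expected loss zero. The gradients sum to a symmetric random vector $\sum_iZ_ix_i$, so the expected regret is $\frac12\mathbb E\|\sum_iZ_ix_i\|_{\mathcal U}$. Index $i$ is drawn exactly once with probability at least $1/e$, so (9) gives the lower bound.

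For the upper bound, let the learner follow the leader. Let $\mu=\mathbb Eg_t$, and let $u^*$ minimize $\langle u,\mu\rangle$ over $\mathcal U$. By symmetrization and (a), for $1\le t<T$,
$$\mathbb E\langle\hat u_{t+1}-u^*,g_{t+1}\rangle\le\mathbb E\Big\|\mu-\frac1t\sum_{i\le t}g_i\Big\|_{\mathcal U}\le\frac{2\,\mathrm{Rad}_t}{t}\le\frac{4\,\mathrm{Rad}_T}{\sqrt{tT}}.$$
These terms sum to at most $8\,\mathrm{Rad}_T$, and the first round costs at most $L$. Finally, $\max_u\sum_t\langle u^*-u,g_t\rangle\le\|\sum_t(g_t-\mu)\|_{\mathcal U}$, which has mean at most $2\,\mathrm{Rad}_T$. ∎

**Proof of Lemma 2.** A class of functions *$x$-shatters* a set if there is a level function $b$ on the set with the following property: for every subset, some member of the class is at least $b+x$ on the subset and at most $b$ on the rest of the set. Let $v(x)$ be the largest size of an $x$-shattered set.

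We use the following case of Rudelson and Vershynin (2006, Theorem 1.3). If $v(2x)\le v(x)/2$ for all $x>0$, then for every finitely supported probability measure, every $\delta$-separated subset of the class in $L_2$ has log-cardinality at most $Cv(c\delta)$.

Consider the class $\{g\mapsto\langle u,g\rangle:u\in\mathcal U\}$ on $\mathcal G$. If $g_1,\dots,g_n$ are $x$-shattered, then for each sign pattern $\sigma$ there are $u,u'\in\mathcal U$ with $\sigma_i\langle u-u',g_i\rangle\ge x$ for all $i$. Hence the $g_i$ are linearly independent, so $v(x)\le d$. It also follows that $\mathrm{Rad}_n\ge nx$.

If $n\le T$, Lemma 1(a) now gives $n\le A/x^2$, where $A=4\,\mathrm{Rad}_T^2/T$. For $x>x_0:=2\,\mathrm{Rad}_T/T$ this excludes $n=T$, and hence all larger $n$. Therefore $v\le\psi$, where
$$\psi(x)=\lfloor A/x^2\rfloor\ \text{ for }x>x_0,\qquad\psi(x)=\lfloor(A+dx_0^2)/x^2\rfloor\ \text{ for }x\le x_0 .$$
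Note that $\psi(2x)\le\psi(x)/4$.

We enlarge the class so that the regularity condition holds. Add new points $1,2,\dots$ to the domain of the functions. Allow the value at point $i$ to be chosen freely in $[0,y_i]$, where $y_i=\max\{x:\psi(x)\ge i\}$. The enlarged class has shattering dimension $v'=v+\psi$, and
$$v'(2x)\le2\psi(2x)\le v'(x)/2 .$$
So whenever $c\delta>x_0$, a maximal $\delta$-separated subset of $\mathcal U$ in $\|\cdot\|_\Sigma$ has log-cardinality at most $2CA/(c\delta)^2$. Its points are the required centers. ∎

**Proof of Theorem 3.** We may assume that $\mathcal G$ spans the space, by projecting $\mathcal U$ onto the span and lifting the predictions back.

On each cell, run projected gradient descent in the norm $\|\cdot\|_\Sigma$, starting from the center. By (4), its regret on the cell is at most $\delta\sqrt{dT}$. In each round the losses of the $N$ copies differ by at most $L$, so Hedge adds at most $L\sqrt{T\ln N/2}$ (Cesa-Bianchi and Lugosi, 2006). Whenever Lemma 2 applies, we get
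$$\mathrm{Adv}_T\le\delta\sqrt{dT}+CL\,\mathrm{Rad}_T/\delta .$$
Choose $\delta^2=L\,\mathrm{Rad}_T/\sqrt{dT}$. If this $\delta$ is too small for Lemma 2, then $L\,\mathrm{Rad}_T/\delta>LT/C_1$, and the same bound follows from the trivial estimate $\mathrm{Adv}_T\le LT$. Lemma 1(c) now gives the first inequality in (2), and Lemma 1(a) gives the second. ∎

**Proof of Lemma 4.** Choose all signs in the vectors $\varphi$ independently at random. A *suffix* is a vector $\sum_{t>a}\epsilon_t\varphi(\epsilon_{<t})$ with $0\le a<k$, and it *uses* the nodes $\epsilon_{<t}$ with $t>a$. There are at most $k2^k\le4^k$ suffixes. Call two suffixes *disjoint* if they use no common node.

Fix $d$ pairwise disjoint suffixes, and let $X$ be the matrix with these columns. The entries of $\sqrt mX$ are independent, and each is either zero or a random sign. Thus $\mathbb E\|X\|_{\rm op}\le C\sqrt{d/m}$.

Let $f_j(X)$ be the maximum of $\|\Pi X\|_F$ over orthogonal projections $\Pi$ of rank $j$. This function is convex and 1-Lipschitz, and it is at most $\sqrt j\|X\|_{\rm op}$. By Talagrand's concentration inequality (see Vershynin, 2018), with probability at least $1-2e^{-3kd}$,
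$$f_j(X)\le C\big(\sqrt{jd}+\sqrt{kd}\big)/\sqrt m .$$
There are at most $d\,4^{kd}$ choices of $j$ and of the suffixes, and $2d\,4^{kd}e^{-3kd}<1$. So we can fix $\varphi$ such that $f_j(X)^2\le C_0d(j+k)/m$ for all these choices.

Now take any ordered orthonormal basis, and call a suffix *bad* if it violates (6). For each $j$, at most $d-1$ pairwise disjoint suffixes can violate (6) at that $j$. A maximal family of pairwise disjoint bad suffixes therefore has fewer than $d^2$ members. Let $\mathcal T$ consist of the root and all nodes on the paths that define these members. It contains the ancestors of each of its nodes, and $|\mathcal T|\le d^3$.

Given $\epsilon$, let $a$ be the largest level with $\epsilon_{<a}\in\mathcal T$. Put
$$p(\epsilon)=\sum_{t\le a}\epsilon_t\varphi(\epsilon_{<t}),\qquad z(\epsilon)=u(\epsilon)-p(\epsilon).$$
The point $p(\epsilon)$ is determined by a node of $\mathcal T$ and one sign. It lies in $\mathcal U$, because it is the average of $u(\epsilon')$ over all paths $\epsilon'$ that agree with $\epsilon$ up to level $a$. The vector $z(\epsilon)$ is either zero or a suffix that uses no node of $\mathcal T$. By maximality of the family, it satisfies (6). ∎

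**Proof of Theorem 5.** *Stochastic upper bound.* Take any $x_1,\dots,x_T\in\mathbb R^d$, and put $Q=\sum_th(x_t)^2$ and $X=\sum_t\sigma_tx_t$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\sum_tx_tx_t^\top$, and set $\lambda_{d+1}=0$. Their sum is at most $Q$. Applying Lemma 4 to the corresponding eigenbasis gives
$$h(X)\le\Big(1+\sqrt{2C_0k/m}\Big)\|X\|_2+\max_{p\in\mathcal P}|\langle p,X\rangle|+\max_\epsilon|\langle(I-\Pi_k)z(\epsilon),X\rangle| . \tag{10}$$

By (5), the first term has mean at most $C\tau\sqrt Q$. Each $\langle p,X\rangle$ is sub-Gaussian with variance proxy $Q$, so the second term has mean at most $C\sqrt{Q\ln d}$.

In the third term, let $z_j$ be the coordinates of $z(\epsilon)$ in the eigenbasis. By summation by parts and (6), each of the $2^k$ variables has variance proxy
$$\sum_{j>k}\lambda_jz_j^2\le\sum_{j>k}(\lambda_j-\lambda_{j+1})\|\Pi_jz(\epsilon)\|_2^2\le\frac{2C_0}m\sum_{j\ge1}(\lambda_j-\lambda_{j+1})\,j\le\frac{2C_0Q}m .$$
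So the third term has mean at most $C\sqrt{kQ/m}$.

Altogether, $\mathbb Eh(X)\le C\tau\sqrt Q$. For vectors in $\mathcal G$ we have $Q\le T$, and Lemma 1(c) gives the bound on $\mathrm{Sto}_T$.

*Adversarial lower bound.* Every node vector lies in $\mathcal G$, because it is a unit vector supported on one block, and each block of $u(\epsilon)$ is a unit vector.

Suppose $T\ge k$, and let $q=\lfloor T/k\rfloor$. The adversary plays $k$ phases of $q$ rounds, followed by zeros. In phase $t$ it plays $\varphi(\epsilon_{<t})$ times fresh random signs. It then chooses $\epsilon_t$ opposite to the sign of their sum, breaking ties arbitrarily. The learner has expected loss zero, while $u(\epsilon)$ has expected loss at most $-k\sqrt{q/2}$. Hence
$$\mathbb ER_T\ge\tfrac12\sqrt{kT}. \tag{11}$$
If $T<k$, then $T$ phases of one round give expected regret at least $T$. Now apply (5). ∎

## Appendix B. Proofs of Section 3

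**Proof of Lemma 7.** Define $F(g_{1:T})=-\min_{u\in\mathcal U}\langle u,\sum_tg_t\rangle$ on $\mathcal S$. For shorter prefixes of sequences in $\mathcal S$, define
$$F(g_{1:t-1})=\min_{\hat u\in\mathcal U}\ \sup_g\ \{\langle\hat u,g\rangle+F(g_{1:t-1},g)\},$$
where $g$ ranges over the continuations that are again prefixes of sequences in $\mathcal S$. Playing the minimizers guarantees $R_T\le F(\emptyset)$.

We may replace $g$ by a finitely supported distribution. The objective is then affine in both arguments and continuous in $\hat u$, and $\mathcal U$ is compact. The minimax theorem therefore lets us exchange the minimum and the supremum. Unrolling the recursion gives
$$F(\emptyset)=\sup\ \mathbb E\Big[\sum_t\min_{\hat u}\langle\hat u,\mathbb E_{t-1}g_t\rangle-\min_u\Big\langle u,\sum_tg_t\Big\rangle\Big]\le\sup\ \mathbb E\max_u\Big\langle u,\sum_t(\mathbb E_{t-1}g_t-g_t)\Big\rangle .$$
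The last sum has mean zero, so we may replace $u$ by $u-u_0$ for any fixed $u_0\in\mathcal U$. The claim follows. ∎

**Proof of Theorem 8.** For an adapted sequence $x=(x_t)$, write $M(x)=\sum_t(x_t-\mathbb E_{t-1}x_t)$. Let
$$G_t=\sum_{i\le t}g_ig_i^\top,\qquad k=(d\ln d)^{3/5},\qquad\lambda=d^2/k^2 .$$

*Step 1: choice of coordinates.* We follow Lewis (1979). For a $d\times d$ matrix $A$, let $\ell(A)=\mathbb E\|A\gamma\|$, with $\gamma$ a standard Gaussian vector. Choose $A$ to maximize $\det A$ subject to $\ell(A)\le1$. After a linear change of coordinates, $A=I$ and $\ell(I)=1$.

By maximality, $\det(I+xA')\le(1+x\,\ell(A'))^d$ for all matrices $A'$ and all $x>0$. Letting $x\to0$ gives $\operatorname{tr}A'\le d\,\ell(A')$. In particular, $\operatorname{tr}G_T^{1/2}\le d$.

Put $W_t=(\lambda I+G_t)^{-1}$ and $e_t=g_t^\top W_{t-1}g_t$. Since $\ln(1+x^2)\le x$ for $x\ge0$,
$$\sum_t\ln(1+e_t)=\ln\det(I+G_T/\lambda)\le d/\sqrt\lambda=k . \tag{12}$$

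*Step 2: splitting the gradients.* Write $g_t=a_t+b_t+c_t$, where
$$b_t=g_t\mathbf 1\{e_t>1\},\qquad a_t=\lambda W_{t-1}(g_t-b_t),\qquad c_t=G_{t-1}W_{t-1}(g_t-b_t).$$

By (12), at most $\min\{T,2k\}\le\sqrt{2kT}$ of the $b_t$ are nonzero. Each has norm at most $1/\sqrt T$, so
$$\mathbb E\|M(b)\|\le2\,\mathbb E\sum_t\|b_t\|\le2\sqrt{2k}.$$

Next, $c_t=\sum_i\theta_{t,i}\,g_i$, where $\theta_{t,i}=g_i^\top W_{t-1}(g_t-b_t)$ for $i<t$, and $\theta_{t,i}=0$ otherwise. The vectors $\theta_t\in\mathbb R^T$ satisfy
$$\|\theta_t\|_2^2\le e_t\mathbf 1\{e_t\le1\}\le2\ln(1+e_t).$$
By (12), $\mathbb E\|M(\theta)\|_2^2\le2k$. Each $g_i$ with $i<t$ is known before round $t$, so $M(c)=\sum_iM(\theta)_i\,g_i$. Since $\sum_i\|g_i\|^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\|M(c)\|\le\sqrt{2k}$.

Finally, the Sherman–Morrison formula reads $W_{t-1}-W_t=W_{t-1}g_tg_t^\top W_{t-1}/(1+e_t)$. Hence $a_ta_t^\top\preceq2\lambda^2(W_{t-1}-W_t)$, and summing gives $\sum_ta_ta_t^\top\preceq2\lambda G_TW_T$. The right-hand side is at most $2\lambda I$ and also at most $2G_T$. Therefore
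$$\sum_ta_ta_t^\top\preceq2\lambda I,\qquad\mathbb E_\gamma\Big\|\sum_t\gamma_ta_t\Big\|\le\sqrt2 . \tag{13}$$

*Step 3: splitting the comparator.* Let $K$ be the unit ball of the dual norm, and let $\delta=k^{-1/2}$. Since $\ell(I)=1$, Sudakov's inequality (see Vershynin, 2018) provides a Euclidean $\delta$-net $\mathcal N\subset K$ with $\ln|\mathcal N|\le Ck$.

For each realization, pick $u\in K$ with $\langle u,M(g)\rangle=\|M(g)\|$. Write $u=u'+r$ with $u'\in\mathcal N$, so that $r\in2K$ and $\|r\|_2\le\delta$. Then
$$\|M(g)\|\le\max_{u'\in\mathcal N}\langle u',M(g)\rangle+2\|M(b)\|+2\|M(c)\|+\langle r,M(a)\rangle .$$
By the Azuma–Hoeffding inequality, the first term has mean at most $\sqrt{2\ln|\mathcal N|}$. By (13), Theorem 11 applies to the last term, with $w=2\sqrt2$ and with $2\lambda$ in place of $\lambda$. We obtain
$$\mathbb E\|M(g)\|\le C\Big(\sqrt k+\sqrt{\frac{d\ln d}n}+\frac{\sqrt n\,d\ln d}{k^{3/2}}\Big).$$
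Take $n=\min\{\lceil(d\ln d)^{2/5}\rceil,\lfloor d/2\rfloor\}$, which is within a constant factor of $(d\ln d)^{2/5}$. All three terms are then $O((d\ln d)^{3/10})$. ∎

**Proof of Theorem 9.** Fix a block of length $H$. Consider one run of $\mathrm{Base}(H,\beta)$, omitting its last round if that round triggered a restart. The gradients of this run form a subsequence of an $(H,\beta)$-tame sequence, so its regret is at most $\Gamma_d\beta$. A round that triggers a restart costs at most $\|g_t\|_{\mathcal U}$, which is at most the new value of $\beta$.

The nonzero values of $\beta$ at least double at each restart, and by Lemma 1 none exceeds $8\,\mathrm{Rad}_H(\mathcal G)$. The block therefore contributes at most $16(\Gamma_d+1)\mathrm{Rad}_H(\mathcal G)$ to the regret.

Every block that has started by round $T$ has $H\le T$. By Lemma 1(a), the values $\mathrm{Rad}_H$ of these blocks sum to at most $7\,\mathrm{Rad}_T$. Lemma 1(c) completes the proof. ∎

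**Proof of Theorem 10.** For a path $\epsilon$, let $\mathcal G_\epsilon=\operatorname{conv}\{\pm\varphi(\epsilon_{<t}):t\le k\}\subset\mathcal G$. By (5), we have $T\ge k$. The adversary behind (11) always plays inside some $\mathcal G_\epsilon$. So for every algorithm there are a path $\epsilon$ and a sequence in $\mathcal G_\epsilon$ with $R_T\ge\frac12\sqrt{kT}$.

It remains to bound $\mathrm{Adv}_T(\mathcal G_\epsilon)$. The $k$ node vectors on the path are orthonormal. Extend them to a basis and apply Lemma 4. For any finitely supported random sequence in $\mathcal G_\epsilon$, the vector $X=\sum_t(g_t-\mathbb E_{t-1}g_t)$ lies in the range of $\Pi_k$, so the last term of (10) vanishes.

We have $\mathbb E\|X\|_2\le\sqrt T$, and the Azuma–Hoeffding inequality gives $\mathbb E\max_{p\in\mathcal P}|\langle p,X\rangle|\le C\sqrt{T\ln d}$. By Lemma 7, $\mathrm{Adv}_T(\mathcal G_\epsilon)\le C\sqrt{T\ln d}$. The claim follows since $k\ge\frac14\sqrt{d\ln d}$. ∎

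## Appendix C. Proofs of Section 4

**Proof of Lemma 12.** The constant $1$ is represented by $F_{0,0}=1$.

(a) If $(F_{i,l})$ represents $f$, then the maps $y\mapsto\langle x,y\rangle F_{i,l}(y)$, placed at index $(i+1,l)$, represent $\langle x,\cdot\rangle f$. This multiplies the cost by at most $\max_{v\in V}|\langle x,v\rangle|^2$. The triangle inequality accounts for $\alpha$.

(b) If $(F^j_{i,l})$ represents $f_j$, then the maps $\rho\sum_jx_j\otimes F^j_{i,l}$, placed at index $(i,l+1)$, represent $\sum_j\langle x_j,\cdot\rangle f_j$. Now use
$$\Big\|\sum_jx_j\otimes\xi_j\Big\|_2^2\le\Big\|\sum_jx_jx_j^\top\Big\|_{\rm op}\sum_j\|\xi_j\|_2^2 ,$$
which holds for all tensors $\xi_j$.

(c) Restrict the homogeneous polynomials of degree $i$ to $V$, and take an orthonormal basis $(q_a)$ of this space with respect to the law of $r$. Put $K_i=\sum_a|q_a|^2$, so that $\mathbb EK_i(r)\le\binom{d+i-1}{i}$. Applying Cauchy–Schwarz to each coordinate gives $\|F_{i,l}(v)\|_2^2\le K_i(v)\,\mathbb E\|F_{i,l}(r)\|_2^2$ for $v\in V$. Since $\|sv/\rho\|_2\le1/2$,
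$$|f(sv)|\le\sum_{i,l}s^i2^{-l}\|F_{i,l}(v)\|_2\le\Big(\frac43\sum_is^{2i}K_i(v)\Big)^{1/2}\Big(\sum_{i,l}\mathbb E\|F_{i,l}(r)\|_2^2\Big)^{1/2}.$$
Set $\kappa=\frac43\sum_is^{2i}K_i$. Because $s^2=n/d\le1/2$, we have $\mathbb E\kappa(r)\le\frac43(1-s^2)^{-d}\le2e^{2n}$. ∎

**Proof of Lemma 13.** We use the following consequence of Lieb's concavity theorem (Tropp, 2011). For adapted Hermitian matrices $X_t$ of size $D$,
$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\big(X_t-\ln\mathbb E_{t-1}e^{X_t}\big)\Big)\le D . \tag{14}$$
We also use that $\mathbb Ee^\xi\le D$ implies $(\mathbb E\xi_+^2)^{1/2}\le\ln D+\sqrt2$, where $\xi_+=\max\{\xi,0\}$.

*Step 1: a matrix prod bound.* Write $B_t=B(a_t)$. On $\mathcal H_0\oplus\mathcal H_1$, define
$$Y_t=\eta\begin{pmatrix}0&B_t^*\\B_t&0\end{pmatrix},\qquad N_t=\eta^2\begin{pmatrix}0&0\\0&B_tB_t^*\end{pmatrix},\qquad A_t=Y_t+4N_t .$$
Note that $N_t\preceq Y_t^2$. We drop the index $t$ for the moment. For $\psi=(\psi_0,\psi_1)$,
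$$|\langle\psi,Y\psi\rangle|\le2\eta\|\psi_0\|\,\|B^*\psi_1\|\le\tfrac12\|\psi\|^2+2\langle\psi,N\psi\rangle .$$
Hence $I+A\succeq\frac12I+2N$. The inverse $J=(I+A)^{-1}$ therefore satisfies $YJY\preceq2Y^2$ and $NJN\preceq N/2$. It follows that
$$AJA\preceq2YJY+32NJN\preceq4Y^2+16N .$$
The scalar inequality $\ln(1+x)\ge x-x^2/(1+x)$, valid for $x>-1$, now gives
$$\ln(I+A)\succeq Y-4Y^2-12N\succeq Y-16Y^2 .$$

Apply (14) with $X_t=\ln(I+A_t)$, and use $\ln\mathbb E_{t-1}(I+A_t)\preceq\mathbb E_{t-1}A_t$. We find that the largest eigenvalue $\xi$ of
$$\sum_t\big(Y_t-\mathbb E_{t-1}Y_t-16Y_t^2-4\,\mathbb E_{t-1}N_t\big)$$
satisfies $\mathbb Ee^\xi\le2(d+1)^{2n}$. Hence $(\mathbb E\xi_+^2)^{1/2}\le Cn\ln d$.

*Step 2: testing.* Let $\bar\lambda=\|\sum_t\mathbb E_{t-1}a_ta_t^\top\|_{\rm op}$. Evaluate the quadratic form of the last matrix at $(f_0,f_1)/\sqrt2$. Apply (8) to the realized $a_t$, and also to the finite weighted family of vectors that makes up $\sum_t\mathbb E_{t-1}a_ta_t^\top$. This gives
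$$\eta\operatorname{Re}\langle f_1,B(M)f_0\rangle_{\mathcal H}\le\xi+8\eta^2\sum_t\|B_tf_0\|_{\mathcal H}^2+8\eta^2\rho^2\lambda+2\eta^2\rho^2\bar\lambda .$$
We take $\Xi=\xi_+/\eta+\eta\rho^2(8\lambda+2\bar\lambda)$.

*Step 3: bounding $\bar\lambda$.* Apply (14) in dimension $d$ with $X_t=-a_ta_t^\top/\lambda$. Since $-I\preceq X_t\preceq0$, we have $e^{X_t}\preceq I+X_t/2$, and so $-\ln\mathbb E_{t-1}e^{X_t}\succeq\mathbb E_{t-1}a_ta_t^\top/(2\lambda)$. By (7), $\sum_tX_t\succeq-I$. Thus $\mathbb E\exp(\bar\lambda/(2\lambda)-1)\le d$, which gives $(\mathbb E\bar\lambda^2)^{1/2}\le C\lambda\ln d$. ∎

**Proof of Lemma 14.** All norms and inner products of polynomials in this proof are those of $\mathcal H$. Let $\zeta_0,\dots,\zeta_T$ be independent standard complex Gaussians, with $\mathbb E|\zeta_t|^2=1$. Define the polynomials
$$x_0=w,\qquad x_t=\langle a_t,\cdot\rangle\ \ (t\ge1),\qquad Z=\sum_{t=0}^T\zeta_tx_t,\qquad\phi_i=\langle M,\cdot\rangle^iZ^n\ \ (0\le i\le n).$$

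By Lemma 12(a), multiplication by $Z$ has norm at most
$$\omega=w|\zeta_0|+\max_{v\in V}\Big|\sum_{t\ge1}\zeta_t\langle v,a_t\rangle\Big| ,$$
and (7) gives $\mathbb E\omega\le(1+\sqrt2)w$. The number $Z(sr)$ is a complex Gaussian with variance at least $w^2$. Hence the event
$$E=\{\omega\le10w\ \text{ and }\ |Z(sr)|\ge w/2\}$$
has probability at least $1/2$. Almost surely, $\phi_i$ and $Z\phi_i$ do not vanish at $sr$, so their norms are positive by Lemma 12(c).

Draw $\zeta$ conditionally on $E$, and draw $i$ uniformly from $\{0,\dots,n-1\}$. Set $f_0=\phi_i/\|\phi_i\|$ and $f_1=\phi_{i+1}/\|\phi_{i+1}\|$.

*The mean.* We have $\langle f_1,B(M)f_0\rangle=\|\phi_{i+1}\|/\|\phi_i\|$. The average of these ratios over $i$ is at least their geometric mean $(\|\phi_n\|/\|\phi_0\|)^{1/n}$. On $E$, Lemma 12 gives
$$\|\phi_0\|\le(10w)^n,\qquad\|\phi_n\|\ge\kappa(r)^{-1/2}\big(s|\langle r,M\rangle|\,w/2\big)^n .$$
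This proves the first claim.

*The variance.* Fix $i\le n-1$, and let $\Phi=Z\phi_i\in\mathcal H_1$. As a function of $\zeta$, it is a holomorphic polynomial map, homogeneous of degree $n+1$. Its derivatives are $\partial_t\Phi=(n+1)x_t\phi_i$. Let $\Pi^\perp$ be the projection orthogonal to $\Phi$. For $\varepsilon>0$, the function $\Psi=\ln(\|\Phi\|^2+\varepsilon)$ satisfies
$$\bar\partial_t\partial_t\Psi=\frac{\|\partial_t\Phi\|^2}{\|\Phi\|^2+\varepsilon}-\frac{|\langle\Phi,\partial_t\Phi\rangle|^2}{(\|\Phi\|^2+\varepsilon)^2}\ \ge\ \frac{\|\Pi^\perp\partial_t\Phi\|^2}{\|\Phi\|^2+\varepsilon}.$$

The derivatives of $\Psi$ grow at most polynomially. Under the unconditioned law of $\zeta$, Gaussian integration by parts and Euler's identity therefore give
$$\mathbb E\sum_{t=0}^T\bar\partial_t\partial_t\Psi=\mathbb E\sum_{t=0}^T\zeta_t\,\partial_t\Psi=(n+1)\,\mathbb E\frac{\|\Phi\|^2}{\|\Phi\|^2+\varepsilon}\le n+1 .$$
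Letting $\varepsilon\to0$, we obtain
$$\mathbb E\sum_{t=0}^T\frac{\|\Pi^\perp(x_t\phi_i)\|^2}{\|\Phi\|^2}\le\frac1{n+1}.$$

On $E$ we have $\|\Phi\|\le10w\|\phi_i\|$, and conditioning on $E$ costs at most a factor 2. So, conditionally on $E$,
$$\mathbb E\sum_{t\ge1}\|\Pi^\perp B(a_t)f_0\|^2\le200w^2/n .$$
By (8), the components along $\Phi$ contribute
$$\sum_{t\ge1}\frac{|\langle\Phi,B(a_t)f_0\rangle|^2}{\|\Phi\|^2}\le\sum_{t\ge1}\frac{\|B(a_t)^*\Phi\|^2}{\|\Phi\|^2}\le\rho^2\lambda .$$
Adding the last two bounds proves the second claim. ∎

**Proof of Theorem 11.** For each realization with $\langle r,M\rangle\ne0$, average Lemma 13 over the distribution of Lemma 14. This gives
$$s|\langle r,M\rangle|\le20\,\kappa(r)^{1/(2n)}\Big(\Xi+8\eta\big(200w^2/n+\rho^2\lambda\big)\Big),$$
which holds trivially on the other realizations too.

By Lemma 12(c) and Jensen's inequality, $\mathbb E\kappa(r)^{1/n}\le2e^2$. The Cauchy–Schwarz inequality then yields
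$$s\,\mathbb E|\langle r,M\rangle|\le C\Big(\frac{n\ln d}\eta+\eta\Big(\frac{w^2}n+\rho^2\lambda\ln d\Big)\Big).$$
With the best $\eta$, the right-hand side is at most $C(w\sqrt{\ln d}+\rho\sqrt{n\lambda}\,\ln d)$. Dividing by $s=\sqrt{n/d}$ and substituting $\rho=2s\delta$ completes the proof. ∎
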